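# Yosida Approximations with Bregman Functions in Banach Spaces: Boundedness and the Optimal Rate of Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the Yosida approximation $A_rx$ of a maximal monotone operator $T$ stays bounded as $r\downarrow0$ at every $x\in D(T)$. We ask whether a Bregman function $g$ on a reflexive Banach space $E$ can be chosen so that the associated approximation has the same property for all $T$. We consider real-valued $g$ which are strongly coercive and bounded on bounded sets. Such a choice exists if and only if $E$ is isomorphic to a Hilbert space. If $E$ is infinite dimensional, the infimum of the exponents $\gamma$ for which some $g$ always gives $\|A_rx\|=O(r^{-\gamma})$ is $(1/p-1/q)/(1-1/q)$, where $p$ and $q$ are the martingale type and cotype indices of $E$. For every $g$, the lower bound occurs for a residual set of values of $\nabla g(x)$, with a subdifferential $T$ depending on $x$.

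2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 46B03, 46B20, 47J25.

*Key words and phrases.* Bregman function, martingale cotype, maximal monotone operator, proximal point algorithm, Yosida approximation.

## 1. Introduction

A basic tool for studying a maximal monotone operator $T$ in a Hilbert space is its *Yosida approximation* $A_r=(I-(I+rT)^{-1})/r$. It satisfies

$$\|A_rx\|\le |Tx|:=\inf\{\|a\|:a\in Tx\}\qquad(x\in D(T),\ r>0),\tag{1}$$

and $A_rx$ converges strongly, as $r\downarrow0$, to the element of least norm in $Tx$; see Brézis [5]. Inequality (1) is also the reason why the residuals of the proximal point algorithm never increase; see Brézis and Lions [7]. Brézis, Crandall and Pazy [6] extended (1) to smooth, strictly convex and reflexive Banach spaces. They used the resolvent equation $0\in J(y-x)+rTy$, where $J$ is the duality mapping.

Proximal algorithms in Banach spaces are usually built on a different resolvent; see, for example, Bauschke, Borwein and Combettes [2]. Given a Bregman function $g$ on a reflexive space $E$, Kohsaka and Takahashi [13] work with

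$$J_r=(\nabla g+rT)^{-1}\nabla g,\qquad A_rx=\frac{\nabla g(x)-\nabla g(J_rx)}{r},\tag{2}$$

and call $A_r$ the Yosida approximation. Their convergence theorems keep the parameter away from zero, so they do not need to know whether $A_r$ approximates $T$. For subdifferentials in finite dimensions, Kan and Song [11] and Bauschke, Dao and Lindstrom [3] studied $J_rx$ and the Bregman–Moreau envelopes as $r\downarrow0$. We know of no earlier study of the boundedness of $A_rx$ in general Banach spaces.

A poor choice of $g$ destroys boundedness even in the plane. Let $g(s,t)=s^2/2+t^4/4$, and let $T=\partial f$, where $f(s,t)=-t$ for $s\ge t^2$ and $f=\infty$ elsewhere. Then $0\in D(T)$ and $J_r0=(t^2,t)$ with $r=3t^3$, so $\|A_r0\|$ has order $r^{-1/3}$. Here a quadratic $g$ removes the defect. We therefore ask: *in which spaces does some choice of $g$ remove it, and how much can the best choice achieve in the other spaces?*

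We answer both questions for the functions for which (2) is defined in [13], which we call admissible (Definition 2.1). An admissible $g$ with bounded Yosida approximations exists exactly when $E$ is isomorphic to a Hilbert space. For infinite dimensional $E$, the infimum of the attainable exponents in $\|A_rx\|=O(r^{-\gamma})$ is

$$\gamma(E)=\frac{1/p(E)-1/q(E)}{1-1/q(E)}.\tag{3}$$

Here $p(E)$ and $q(E)$ are the limiting power types of smoothness and convexity of the equivalent norms on $E$. For example, in $L^4[0,1]$ the function $\|\cdot\|^2/2$ gives $O(r^{-1/3})$, and no admissible function gives a bound of smaller order valid for all $T$ and $x$. The lower bounds hold even for the smaller quantity $|T(J_rx)|$, with $T$ a subdifferential.

The lower bounds are proved in two steps. First, either a single convex function produces the blow-up, or the second differences of $g^*$ along short vectors are dominated by those along long vectors. Second, averaging $g^*$ along martingales turns this domination into a relation between type and cotype. The domination property is a relative of the round sections and $\delta$-monotone gradients studied in Euclidean and Hilbert spaces by Kovalev and Maldonado [14, 15]. The martingale and submultiplicativity techniques go back to Pisier [17]. For other ways in which a convex function restricts the geometry of its space, see [4, 8].

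Section 2 fixes notation and lists the known results that we use. Section 3 carries out the two steps above. In Section 4 we characterize Hilbert spaces up to isomorphism (Theorem 4.1) and determine the best constant in (1) to within $1/2$ (Theorem 4.2). In Section 5 we establish (3). Section 6 treats $L^s$ spaces and the proximal point algorithm. Section 7 constructs the Bregman functions needed for the upper bound.

## 2. Preliminaries

All spaces are real, $E$ is a nonzero reflexive Banach space, and $B_Z$ is the closed unit ball of a space $Z$. The exponent conjugate to $s\in[1,\infty]$ is $s'$. We write $\Gamma(E)$ for the set of proper lower semicontinuous convex functions on $E$. Their subdifferentials are maximal monotone [18].

**Definition 2.1.** A function $g:E\to\mathbb R$ is *admissible* if it is continuous, strictly convex, Gâteaux differentiable, bounded on bounded sets, and strongly coercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

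Let $g$ be admissible. We always write $G=g^*$. Then $G$ is an admissible function on $E^*$ and $\nabla G=(\nabla g)^{-1}$. Both gradients are strictly monotone, bounded on bounded sets and norm-to-weak continuous; see [1, 20]. For a maximal monotone $T\subset E\times E^*$, the mappings in (2) are single valued and defined on all of $E$ [13]. Since $A_rx\in T(J_rx)$, we have $|T(J_rx)|\le\|A_rx\|$, and monotonicity gives

$$\langle y-x,\nabla g(y)-\nabla g(x)\rangle\le r|Tx|\,\|y-x\|\qquad(x\in D(T),\ y=J_rx).\tag{4}$$

For a function $\Phi$, put

$$\Delta_\Phi(z;u)=\Phi(z+u)+\Phi(z-u)-2\Phi(z).$$

If $\Phi$ is convex, then $\Delta_\Phi(z;\cdot)$ is even, convex and nonnegative, and vanishes at $0$.

A *dyadic martingale* in $Z$ is a finite sequence $M_0,\dots,M_n$ with $M_0$ constant and $M_k=M_{k-1}+\sigma_kd_k$. Here $\sigma_1,\sigma_2,\dots$ are independent symmetric signs, and $d_k$ is a $Z$-valued function of $\sigma_1,\dots,\sigma_{k-1}$. We have

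$$\mathbb E\,\Phi(M_n)-\Phi(M_0)=\tfrac12\,\mathbb E\sum_k\Delta_\Phi(M_{k-1};d_k).\tag{5}$$

A nonzero Banach space $Z$ has *martingale cotype* $s\in(1,\infty)$ if there is $C$ such that all dyadic martingales satisfy

$$\mathbb E\sum_k\|d_k\|^s\le C\,\mathbb E\|M_n\|^s.\tag{6}$$

The simple random walk shows that this forces $s\ge2$. Let $q(Z)\in[2,\infty]$ be the infimum of these $s$. It is unchanged by isomorphisms and by adding a finite dimensional summand.

A norm is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$ with $c>0$. It is *$p$-uniformly smooth* if its modulus of smoothness is at most $Ct^p$. The latter holds exactly when the dual norm is $p'$-uniformly convex [16, Section 1.e].

**Theorem 2.2** (Pisier [17]). *For $2\le s<\infty$, a Banach space $Z$ has martingale cotype $s$ if and only if it has an equivalent $s$-uniformly convex norm. Moreover, $q(Z)<\infty$ if and only if $Z$ is superreflexive.*

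Put $p(E)=q(E^*)'$. Then (3) reads

$$1-\gamma(E)=q(E)'/q(E^*).$$

Superreflexivity is self-dual, so $\gamma(E)=1$ exactly when $E$ is not superreflexive.

We use two consequences of the Xu–Roach inequalities [19]. If the norm is $p$-uniformly smooth and $s\ge2$, then

$$\Delta_{\|\cdot\|^s}(x;h)\le C(\|x\|+\|h\|)^{s-p}\|h\|^p.\tag{7}$$

If the norm is $q$-uniformly convex, then for $h\neq0$

$$\Delta_{\|\cdot\|^2}(x;h)\ge c(\|x\|+\|h\|)^{2-q}\|h\|^q.\tag{8}$$

Let $c_2(Z)\in[1,\infty]$ be the Banach–Mazur distance from $Z$ to a Hilbert space. It is the supremum of $c_2(Z_0)$ over the finite dimensional subspaces $Z_0$ of $Z$; see [10].

Suppose that $\Phi$ is a strictly convex real function on a finite dimensional space $Z$. Fix a smooth, even, nonzero function $\chi\ge0$ supported in $B_Z$. We call the Hessian $Q$ of $\Phi*\chi$ at $0$ an *averaged Hessian* of $\Phi$. Thus

$$Q(u,u)=\lim_{t\downarrow0}t^{-2}\int\Delta_\Phi(z;tu)\chi(z)\,dz.\tag{9}$$

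The form $Q$ is positive definite. Indeed, for $u\ne0$ the distribution $\partial_u^2\Phi$ is a nonnegative measure, and by strict convexity it vanishes on no nonempty open set.

Finally, in the *Banach–Mazur game* on $E^*$, two players alternately choose nonempty open sets $U_1\supset U_1'\supset U_2\supset U_2'\supset\cdots$. If the second player has a strategy ensuring $\bigcap_nU_n'\subset\Omega$, then $\Omega$ is residual [12, Theorem 8.33].

## 3. Lemmas

In this section $g$ is admissible. A *gauge* is a function $\omega:(0,1]\to(0,\infty)$ such that $\omega(r)\ge r$ and $\omega(r)\to0$ as $r\downarrow0$.

We call $G$ *$\omega$-round* if there are a nonempty open set $U\subset E^*$, a closed subspace $Y\subset E^*$ of finite codimension and $C\ge1$ such that

$$\Delta_G(\zeta;u)\le\Delta_G(\zeta;w)$$

whenever $\zeta\in U$, $u\in E^*$, $w\in Y$, $0<r\le1/C$, $\|u\|\le r/C$ and $\|w\|\ge C\omega(r)$.

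We begin by showing that the failure of this property produces one bad proximal step, compatible with finitely many earlier ones.

**Lemma 3.1.** *Let $\omega$ be a gauge and suppose that $G$ is not $\omega$-round. Let $U,V\subset E^*$ be nonempty and open, let $F\subset E$ be finite and let $0<\delta<1$. Then there are $\xi,\eta\in U$, $\nu\in V$ and $r\in(0,\delta)$ such that $x=\nabla G(\xi)$, $y=\nabla G(\eta)$ and $b=(\eta-\xi)/r$ satisfy:*

1. $\|b\|>\omega(r)/(\delta r)$;
2. $0<\langle y-x,\nu-b\rangle<\delta$;
3. $\langle z-y,\nu-b\rangle<\delta$ *for all* $z\in F$.

*Proof.* Fix $\nu_0\in V$. By shrinking $U$, we may assume that it is an open ball of radius $2\rho$ and that

$$\langle\nabla G(\zeta)-\nabla G(\zeta'),\nu_0\rangle<\delta/4\qquad(\zeta,\zeta'\in U).$$

Let $U'$ be the concentric open ball of radius $\rho$. Choose constants in the following order:

- $R\ge1$ with $F\cup\nabla G(U)\subset RB_E$;
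- $0<\varepsilon<\delta/(16R)$ with $\nu_0+2\varepsilon B_{E^*}\subset V$;
- $K\ge4$ with $3(\|\nu_0\|+1)/(K-3)\le\varepsilon$, and $L=1/\delta+\|\nu_0\|+2$;
- $C\ge\max\{KL,2/\varepsilon\}$ so large that $r(\|\nu_0\|+1)+L\omega(r)\le\rho$ for all $r\le1/C$.

Roundness fails for $U'$, $Y=F^\perp$ and $C$. Hence there are $\zeta\in U'$, $r\le1/C$, $u\in E^*$ and $w_0\in F^\perp$ such that, with $\psi=\Delta_G(\zeta;\cdot)$,

$$\|u\|\le r/C,\qquad\|w_0\|\ge C\omega(r),\qquad\psi(w_0)<\psi(u).$$

Note that $r<\delta$. Put $c=\nabla G(\zeta)$, and let $w$ be a multiple of $w_0$ with $\|w\|=L\omega(r)$ and $\langle c,w\rangle\le0$. Then $\psi(Kw)\le\psi(w_0)$.

Put $v_\pm=(r\nu_0+w)/2\pm u$. Since $u=(v_+-v_-)/2$ and $\psi$ is even and convex, one of these two vectors, say $v$, satisfies

$$\psi(v)\ge\psi(u)>\psi(Kw).$$

In particular $v\ne0$. With the same choice of sign, define

$$\xi=\zeta-v,\qquad\eta=\zeta+v,\qquad\nu'=\nu_0\pm\frac{2u}{r},\qquad\nu=\frac{K}{K-3}\nu'.$$

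Then $b=\nu'+w/r$, $\|\nu'-\nu_0\|\le\varepsilon$, $\|\nu-\nu'\|\le\varepsilon$ and $\|v\|\le\rho$. Thus $\xi,\eta\in U$ and $\nu\in V$. Since $\omega(r)\ge r$, we have $\|b\|\ge(L-\|\nu_0\|-1)\omega(r)/r$, which proves assertion 1.

Put $h=y-x$ and $e=\langle h,b\rangle$. Strict monotonicity gives $e>0$, and $\langle h,v\rangle=re/2$. By convexity,

$$G(\zeta+Kw)\ge G(\zeta+v)+\langle y,Kw-v\rangle\ge G(\zeta)+\langle c,v\rangle+\langle y,Kw-v\rangle$$

and $G(\zeta-Kw)\ge G(\zeta)-K\langle c,w\rangle$. Adding these inequalities, we get

$$K\langle y-c,w\rangle\le\psi(Kw)+\langle y-c,v\rangle\le re,$$

because $\psi(Kw)<\psi(v)\le\langle h,v\rangle$ and $\langle c-x,v\rangle\ge0$. The same argument with $(-v,-w)$ gives $K\langle c-x,w\rangle\le re$. Therefore

$$\langle h,w\rangle/r\le2e/K,\qquad\langle y,w\rangle/r\le e/K.$$

The first inequality yields $\langle h,\nu'\rangle\ge(1-2/K)e$. Consequently

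$$0<e<\langle h,\nu\rangle\le\delta/4+4R\varepsilon<\delta/2,$$

which proves assertion 2. For $z\in F$ we have $\langle z,w\rangle=0$, and so

$$\langle z-y,\nu-b\rangle=\langle z-y,\nu-\nu'\rangle+\langle y,w\rangle/r\le2R\varepsilon+e/K<\delta.\qquad\square$$

We next assemble infinitely many such steps into one convex function.

**Lemma 3.2.** *Let $\omega$ be a gauge and suppose that $G$ is not $\omega$-round. Then for every $\xi$ in a residual subset of $E^*$ there is $f\in\Gamma(E)$ such that $x=\nabla G(\xi)$ belongs to $D(\partial f)$ and the resolvents of $\partial f$ satisfy*

$$\limsup_{r\downarrow0}\frac{r\,|\partial f(J_rx)|}{\omega(r)}=\infty.$$

*Proof.* We describe a strategy for the second player. In round $n$, besides $U_n'$, this player selects an open ball $V_n\subset E^*$, numbers $r_n,t_n>0$, a functional $\eta_n$, and two points $y_n=\nabla G(\eta_n)$ and $z_n$. Put

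$$a_n(\xi)=\frac{\xi-\eta_n}{r_n},\qquad\ell_n(z;\xi,\nu)=t_n+\langle z-y_n,\nu+a_n(\xi)\rangle.$$

The following will hold for all $\xi,\zeta\in U_n'$, $\nu\in V_n$ and $m<n$:

- (a) $\ell_n(\nabla G(\zeta);\xi,\nu)<0$;
- (b) $\ell_n(z;\xi,\nu)<t_m/2$ for $z\in\{y_m,z_m\}$;
- (c) $\ell_m(z;\xi,\nu)<0$ for $z\in\{y_n,z_n\}$;
- (d) $\ell_n(z;\xi,\nu)>t_n/2$ for $z\in\{y_n,z_n\}$;
- (e) $\langle y_n-z_n,a_n(\xi)\rangle>n\|y_n-z_n\|\,\omega(r_n)/r_n$.

Put $V_0=E^*$. When $U_n$ has been played, apply Lemma 3.1 with

$$U=U_n,\qquad V=V_{n-1},\qquad F=\{y_m,z_m:m<n\},$$

$$\delta=\min\{1/(n+1),t_1/4,\dots,t_{n-1}/4\}.$$

Denote the resulting objects by $\xi_n,\eta_n,\nu_n,r_n,x_n,y_n,b_n$, and set

$$t_n=\tfrac12\langle y_n-x_n,\nu_n-b_n\rangle\in(0,\delta/2).$$

We first check (a)–(e) at $\xi=\zeta=\xi_n$ and $\nu=\nu_n$, where $a_n(\xi_n)=-b_n$. The left side of (a) equals $-t_n$. The left side of (b) is less than $3\delta/2<t_m/2$. For $z=y_n$, (d) is trivial, and (c) is condition (a) of round $m$ with $\zeta=\eta_n$. Let $z_n-y_n$ be a small positive multiple of a unit vector at which $b_n$ attains its norm. Then (c) and (d) hold also at $z_n$, and (e) follows from assertion 1 of Lemma 3.1.

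These are finitely many strict inequalities. They depend continuously on $(\xi,\zeta,\nu)$, since $\nabla G$ is locally bounded and norm-to-weak continuous. Hence they persist on small open balls $U_n'\subset U_n$ about $\xi_n$ and $V_n$ about $\nu_n$. We take $V_n$ of radius less than $1/n$, with closure inside $V_{n-1}$. This defines the strategy.

Let $\xi\in\bigcap_nU_n'$ and $x=\nabla G(\xi)$, and let $\nu$ be the common point of the balls $V_n$. Define

$$f(z)=\max\Big\{0,\ \sup_n\ell_n(z;\xi,\nu)\Big\}-\langle z,\nu\rangle.$$

By (a), the maximum is $0$ at $x$. Thus $f\in\Gamma(E)$ and $-\nu\in\partial f(x)$. By (b), (c) and (d), the maximum equals $\ell_n$ at both $y_n$ and $z_n$. Hence $a_n(\xi)\in\partial f(y_n)$, which means that $J_{r_n}x=y_n$. Moreover, every $a\in\partial f(y_n)$ satisfies

$$\|a\|\,\|y_n-z_n\|\ge f(y_n)-f(z_n)=\langle y_n-z_n,a_n(\xi)\rangle.$$

By (e), $|\partial f(J_{r_n}x)|\ge n\omega(r_n)/r_n$. Since $r_n\to0$, the point $\xi$ has the required property. The set of such points is therefore residual. $\square$

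To study round functions, we count the large steps of martingales. For $\varepsilon>0$, let

$$N_Z(\varepsilon)=\sup\ \mathbb E\,\#\{k:\|d_k\|\ge\varepsilon\},$$

where the supremum is over all dyadic martingales with values in $B_Z$. The next lemma is a version of Pisier's submultiplicativity argument [17]. Its point is that the lower bound holds at every scale.

**Lemma 3.3.** *Let $Z$ be a nonzero Banach space and let $0<\varepsilon<1/6$. If $N_Z(\varepsilon)<\infty$, then $q(Z)<\infty$ and*

$$N_Z(\varepsilon)+1\ge(6\varepsilon)^{-q(Z)}.$$

*Proof.* Write $N=N_Z$. For $z\in B_Z$, let $\Lambda(z)$ be the supremum defining $N(\varepsilon)$, restricted to martingales starting at $z$. Then $0\le\Lambda\le N(\varepsilon)$. Joining two martingales by a first step shows that

$$\Lambda\Big(\frac{z+z'}2\Big)\ge\frac{\Lambda(z)+\Lambda(z')}2+\mathbf 1_{\{\|z-z'\|\ge2\varepsilon\}}.\tag{10}$$

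Let $M$ be a dyadic martingale in $B_Z$. By (10) and (5), applied to the martingale $(M_0+M_k)/2$, we have $\Lambda(M_0)\ge\mathbb E\Lambda((M_0+M_n)/2)$. Another use of (10) gives

$$2\,\mathbb P(\|M_n-M_0\|\ge2\varepsilon)\le\Lambda(M_0)-\mathbb E\Lambda(M_n).\tag{11}$$

Cut $M$ into consecutive blocks. A block ends as soon as $M$ is at distance at least $2\varepsilon$ from its value at the start of the block, or at time $n$. Conditionally on the preceding signs, each block is a dyadic martingale. Apply (11) to each block and sum. The expected number of blocks with displacement at least $2\varepsilon$ is at most $N(\varepsilon)/2$. So the expected number of all blocks is at most $N(\varepsilon)/2+1$.

A step with $\|d_k\|\ge4\varepsilon$ necessarily ends its block. If we replace such a step by $0$, the block becomes a dyadic martingale staying within $6\varepsilon$ of its starting point. Hence, for $0<\delta\le1$, the conditional expected number of steps of size at least $6\varepsilon\delta$ in a block is at most $N(\delta)+1$. It follows that

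$$N(6\varepsilon\delta)\le(N(\varepsilon)/2+1)(N(\delta)+1).$$

Since $N\ge1$ on $(0,1]$, this implies

$$N(6\varepsilon\delta)+1\le(N(\varepsilon)+1)(N(\delta)+1).$$

Define $\beta$ by $(6\varepsilon)^{-\beta}=N(\varepsilon)+1$. Iteration and the monotonicity of $N$ give $N(\delta)=O(\delta^{-\beta})$ on $(0,1]$. Fix $s>\max\{\beta,1\}$. All dyadic martingales in $B_Z$ then satisfy

$$\mathbb E\sum_k\|d_k\|^s\le\sum_{j\ge0}2^{-js}N(2^{-j-1})=:C_s<\infty.\tag{12}$$

Now let $M$ be an arbitrary dyadic martingale. Put

$$m_k=\max_{i\le k}\max\{\|M_{i-1}\|,\|d_i\|\},\qquad I_j=\{k:2^{j-1}<m_k\le2^j\}\quad(j\in\mathbb Z).$$

Each $I_j$ is an interval, and $m_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Condition on the signs preceding the first index of $I_j$. The steps indexed by $I_j$ then form a dyadic martingale starting at $0$ and bounded by $3\cdot2^j$. Thus (12) gives

$$\mathbb E\sum_k\|d_k\|^s\le C_s\sum_j(3\cdot2^j)^s\,\mathbb P(m_n>2^{j-1})\le C_s'\,\mathbb E\,m_n^s.$$

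Since $m_n\le2\max_k\|M_k\|$, Doob's inequality yields (6). Hence $2\le q(Z)\le\max\{\beta,1\}$, so $q(Z)\le\beta$. $\square$

**Lemma 3.4.** *Let $E$ be infinite dimensional, let $\omega$ be a gauge and suppose that $G$ is $\omega$-round.*

1. *If $\omega(r)=r$, then $E$ is isomorphic to a Hilbert space.*
2. *In every case, $E$ is superreflexive and $\liminf_{r\downarrow0}\omega(r)/r^{1-\gamma(E)}>0$.*

*Proof.* Let $U,Y,C$ be as in the definition. Choose $\zeta_0$ and $\rho\in(0,1]$ with $\zeta_0+6\rho B_{E^*}\subset U$, and put $\Phi(z)=\Delta_G(\zeta_0;\rho z)$ for $z\in Y$. This function is even, continuous, strictly convex and bounded on bounded sets, and $\Phi(0)=0$. We have

$$\Delta_\Phi(z;u)=\Delta_G(\zeta_0+\rho z;\rho u)+\Delta_G(\zeta_0-\rho z;\rho u).$$

After replacing $C$ by $C/\rho$, it follows that

$$\Delta_\Phi(z;u)\le\Delta_\Phi(z;w)\quad\text{if }\|z\|\le6,\ \|u\|\le r/C,\ \|w\|\ge C\omega(r),\tag{13}$$

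for all $z,u,w\in Y$ and $0<r\le1/C$.

To prove assertion 1, let $Z\subset Y$ be finite dimensional and let $Q$ be an averaged Hessian of $\Phi|_Z$. By (9) and (13), $Q(u,u)\le Q(w,w)$ whenever $\|w\|=C^2\|u\|$. Since $Q$ is positive definite, $c_2(Z)\le C^2$. So $Y$, and hence $E^*$ and $E$, are isomorphic to Hilbert spaces.

We turn to assertion 2. Note that $q(Y)=q(E^*)$ and $q(Y^*)=q(E)$; we write $q=q(E)$.

Take $z=0$ in (13), with one fixed $r$ such that $C\omega(r)\le1$ and one fixed $u\ne0$. This shows that $\Phi$ is bounded away from $0$ on the unit sphere. After multiplying $\Phi$ by a constant, we have $\Phi(z)\ge2\|z\|$ for $\|z\|\ge1$, and hence $\Phi(z)\ge2\|z\|-2$ for all $z$. Put $S=\sup_{6B_Y}\Phi\ge12$, and choose $\lambda\in(0,1]$ with $\Phi\le1$ on $\lambda B_Y$.

Fix $r\le1/C$ and put $s=r/C$. Let $M$ be a dyadic martingale in $\lambda B_Y$, and put

$$I=\{k:\|d_k\|\ge C\omega(r)\},\qquad\mu=\mathbb E\,\#I.$$

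We claim that

$$\mu\le2(12S/s)^{q'}.\tag{14}$$

We may assume $\mu>0$. Consider the following average of translates of $\Phi$:

$$H(z)=\frac1\mu\,\mathbb E\sum_{k\in I}\Phi(z+M_{k-1}).$$

It is continuous and convex, with $H(0)\le1$ and $H(z)\ge2\|z\|-4$. If $\|z\|\le5$ and $\|u\|\le s$, then (13) and (5) give

$$\Delta_H(z;u)\le\frac1\mu\,\mathbb E\sum_k\Delta_\Phi(z+M_{k-1};d_k)\le\frac{2S}{\mu}.\tag{15}$$

Let $\xi\in B_{Y^*}$. The bounds on $H$ show that $-1\le H^*(\xi)\le4$. Together with reflexivity, they also show that the supremum defining $H^*(\xi)$ is attained at some $z$ with $\|z\|\le5$. For $\eta\in Y^*$, add the two inequalities

$$H^*(\xi\pm\eta)\ge\langle z\pm u,\xi\pm\eta\rangle-H(z\pm u),$$

use (15), and maximize over $\|u\|\le s$. The result is

$$\tfrac12\Delta_{H^*}(\xi;\eta)\ge s\|\eta\|-S/\mu.$$

The right side is at least $S/\mu$ when $\|\eta\|\ge\varepsilon:=2S/(s\mu)$. Applying (5) to the convex function $H^*$, we obtain

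$$N_{Y^*}(\varepsilon)\le5\mu/S\le\mu.$$

If $\varepsilon\ge1/6$, then $\mu\le12S/s$, and (14) holds. If $\varepsilon<1/6$, then $\mu>1$, and Lemma 3.3 for $Y^*$ gives $q<\infty$ and

$$\Big(\frac{s\mu}{12S}\Big)^q\le2\mu.$$

This also implies (14).

Taking the supremum over $M$ in (14), we get

$$N_Y(C\omega(r)/\lambda)\le C_1r^{-q'},$$

with $C_1$ independent of $r$. For small $r$, Lemma 3.3 applies to $Y$. It shows that $q(E^*)<\infty$ and

$$(6C\omega(r)/\lambda)^{-q(E^*)}\le C_1r^{-q'}+1.$$

Since $q'/q(E^*)=1-\gamma(E)$, assertion 2 follows. $\square$

## 4. Bounded Yosida Approximations

We are ready to answer the first question of the introduction.

**Theorem 4.1.** *For a reflexive Banach space $E$, the following are equivalent:*

1. *$E$ is isomorphic to a Hilbert space.*
2. *There is an admissible $g$ such that, for every maximal monotone $T$ and every $x\in D(T)$, $A_rx$ converges strongly to an element of $Tx$ as $r\downarrow0$.*
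3. *There is an admissible $g$ such that $\limsup_{r\downarrow0}\|A_rx\|<\infty$ for every $T=\partial f$ with $f\in\Gamma(E)$ and every $x\in D(T)$.*

*If these conditions fail and $g$ is admissible, then for every $\xi$ in a residual subset of $E^*$ there is $f\in\Gamma(E)$ such that $x=\nabla g^*(\xi)\in D(\partial f)$ and*

$$\limsup_{r\downarrow0}|\partial f(J_rx)|=\infty.$$

*Proof.* Suppose that $|\cdot|$ is an equivalent Hilbert norm, and take $g=|\cdot|^2/2$. Then $\nabla g$ is the Riesz isomorphism, which turns (2) into the classical resolvent and Yosida approximation. So condition 1 implies condition 2 by [5, Proposition 2.6]. Condition 2 clearly implies condition 3.

Suppose that condition 1 fails. Then $E$ is infinite dimensional. By Lemma 3.4, no admissible $g$ has an $\omega$-round conjugate for $\omega(r)=r$. Lemma 3.2 gives the last assertion, and hence condition 3 fails. $\square$

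The next theorem concerns the constant in (1). It is informative also in finite dimensions. Let $K(E)$ be the infimum of all $K$ for which some admissible $g$ satisfies

$$\|A_rx\|\le K|Tx|\tag{16}$$

for all maximal monotone $T$, all $x\in D(T)$ and all $r>0$. We put $\inf\emptyset=\infty$.

**Theorem 4.2.** *Every nonzero reflexive Banach space satisfies*

$$\frac{c_2(E)}2\le K(E)\le\frac{c_2(E)+1}2.$$

*Proof.* We first show that (16) is equivalent to

$$\|h\|\,\|\nabla g(x+h)-\nabla g(x)\|\le K\langle h,\nabla g(x+h)-\nabla g(x)\rangle\qquad(x,h\in E).\tag{17}$$

This is the $\delta$-monotonicity condition of [14] with $\delta=1/K$. By (4), it implies (16).

Conversely, let $h\ne0$ and $v=\nabla g(x+h)-\nabla g(x)$. Choose $\nu\in E^*$ with $\langle h,\nu\rangle=\|h\|\|\nu\|=\langle h,v\rangle$. Let $f$ equal $-\nu$ on the line $x+\mathbb Rh$ and $\infty$ elsewhere. Then $-\nu\in\partial f(x)$ and $-v\in\partial f(x+h)$, so $A_1x=-v$. Thus (16) gives $\|v\|\le K\|\nu\|$, which is (17).

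Assume (17). Let $Z\subset E$ be finite dimensional and let $Q$ be an averaged Hessian of $g|_Z$. For $h,k\in Z$, (17) implies

$$\|h\|\langle k,\nabla g(x+th)-\nabla g(x)\rangle\le K\|k\|\langle h,\nabla g(x+th)-\nabla g(x)\rangle\qquad(t>0).$$

Integrating against $\chi(x)$, dividing by $t$ and letting $t\downarrow0$, we get

$$\|h\|\,Q(h,k)\le K\|k\|\,Q(h,h).\tag{18}$$

Normalize $|z|=Q(z,z)^{1/2}$ so that $|z|\le\|z\|\le\kappa|z|$ on $Z$, with both bounds attained. Choose $h_1,h_2$ with

$$|h_1|=|h_2|=\|h_1\|=1,\qquad\|h_2\|=\kappa,\qquad c:=Q(h_1,h_2)\ge0.$$

A norming functional of $h_2$ has Euclidean norm at most $\kappa$ and takes the value $\kappa$ at $h_2$. It therefore equals $\kappa Q(h_2,\cdot)$. Hence $\|h_1+h_2\|\ge\kappa(1+c)$. Now (18), with $h=h_1+h_2$ and $k=h_1$, gives $\kappa(1+c)^2\le2K(1+c)$. So $c_2(Z)\le2K$, which proves the lower bound.

For the upper bound, let $(\cdot,\cdot)$ be an inner product on $E$ whose norm satisfies $|z|\le\|z\|\le\kappa|z|$, and let $g=|\cdot|^2/2$. Given $h\ne0$, let $a\in E$ represent a norming functional of $h$. Then $|a|\le\kappa$, and $(a,k)\le1$ for $k\in B_E$. The quadratic form $z\mapsto(z,a)(z,k)$ is at most $\frac12(|a||k|+(a,k))|z|^2$, as one sees from its eigenvalues. Therefore

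$$\|h\|\,(h,k)\le\frac{\kappa+1}2|h|^2\qquad(k\in B_E).$$

This is (17) with $K=(\kappa+1)/2$. $\square$

## 5. The Optimal Rate of Blow-up

We first prove a lower bound which applies to every admissible function.

**Theorem 5.1.** *Let $E$ be an infinite dimensional reflexive Banach space and let $g$ be admissible. Let $\varphi:(0,1]\to(0,\infty)$ satisfy $\varphi(r)=o(r^{-\gamma(E)})$ as $r\downarrow0$. Then for every $\xi$ in a residual subset of $E^*$ there is $f\in\Gamma(E)$ such that $x=\nabla g^*(\xi)\in D(\partial f)$ and, for $T=\partial f$,*

$$\limsup_{r\downarrow0}\frac{\|A_rx\|}{\varphi(r)}=\limsup_{r\downarrow0}\frac{|\partial f(J_rx)|}{\varphi(r)}=\infty.$$

*Proof.* If $\gamma(E)=0$, any nonzero continuous linear $f$ will do. If $\gamma(E)>0$, then $\omega(r)=r\max\{\varphi(r),1\}$ is a gauge and $\omega(r)=o(r^{1-\gamma(E)})$. By Lemma 3.4, $G$ is not $\omega$-round. The conclusion follows from Lemma 3.2. $\square$

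If $g$ is also uniformly convex and uniformly smooth on bounded sets, as in [13, Theorem 5.2], then $\nabla g$ is a homeomorphism [13, Theorems 2.3 and 2.4]. In that case the points $x$ in Theorems 4.1 and 5.1 form a residual subset of $E$.

The matching upper bound is uniform in $T$.

**Theorem 5.2.** *Let $1<p\le2\le q<\infty$ and $\gamma=1-q'/p'$. Let $g$ be an admissible function on a reflexive space $E$. Suppose that for every $R>0$ there are $c,C>0$ with*

$$c\|h\|^q\le\Delta_g(x;h)\le C\|h\|^p\qquad(x,h\in RB_E).\tag{19}$$

*Then for every $R>0$ there is $C_R$ such that*

$$\|A_rx\|\le C_R\,r^{-\gamma}|Tx|^{1-\gamma}$$

*whenever $T$ is maximal monotone, $x\in D(T)\cap RB_E$ and $r|Tx|\le1$.*

*Proof.* Put $y=J_rx$, $h=y-x$, $v=\nabla g(y)-\nabla g(x)$, $e=\langle h,v\rangle$ and $s=r|Tx|\le1$. By (4), $e\le s\|h\|$. If $s=0$, then $h=0$, so we assume $s>0$. Since

$$g(y)-g(x)-\langle h,\nabla g(x)\rangle\le e\le\|h\|,\tag{20}$$

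strong coercivity bounds $\|y\|$ in terms of $g$ and $R$. The constants below depend only on $g$, $p$, $q$ and $R$.

Convexity and (19) give

$$e\ge2\Delta_g(x+h/2;h/2)\ge c_1\|h\|^q.$$

Together with $e\le s\|h\|$, this yields $e\le C_1s^{q'}$.

For $u\in B_E$, we have

$$g(x+u)\ge g(y)+\langle u-h,\nabla g(y)\rangle\ge g(x)+\langle u,\nabla g(y)\rangle-e.$$

Hence

$$\langle u,v\rangle\le e+g(x+u)-g(x)-\langle u,\nabla g(x)\rangle\le e+\Delta_g(x;u)\le C_1s^{q'}+C_2\|u\|^p.$$

Taking the supremum over $\|u\|=s^{q'/p}$, we obtain $r\|A_rx\|=\|v\|\le(C_1+C_2)s^{q'/p'}$. $\square$

The two theorems together answer the second question of the introduction.

**Corollary 5.3.** *Let $E$ be an infinite dimensional reflexive Banach space. Then $\gamma(E)$ is the infimum of the numbers $\gamma\ge0$ for which there is an admissible $g$ such that*

$$\|A_rx\|=O(r^{-\gamma})\qquad(r\downarrow0)$$

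*for every maximal monotone $T$ and every $x\in D(T)$. In particular, some $\gamma<1$ is attainable if and only if $E$ is superreflexive.*

*Proof.* Theorem 5.1 excludes every $\gamma<\gamma(E)$. The exponent $1$ is attained by every admissible $g$, because (20) shows that $J_rx$ is bounded for small $r$. This settles the case in which $E$ is not superreflexive.

If $E$ is superreflexive, Theorem 2.2 provides $p$ and $q$, arbitrarily close to $p(E)$ and $q(E)$, such that $E$ has an equivalent $p$-uniformly smooth norm and martingale cotype $q$. Lemma 7.1 below gives an admissible $g$ satisfying (19). By Theorem 5.2, the exponent $1-q'/p'$ is attainable. $\square$

## 6. Applications

We first consider Lebesgue spaces, where the infimum is attained by the most familiar Bregman function.

**Corollary 6.1.** *Let $E=L^s(\mu)$ be infinite dimensional, where $1<s<\infty$. Then*

$$\gamma(E)=\frac{2-s}{s}\quad(s\le2),\qquad\gamma(E)=\frac{s-2}{2(s-1)}\quad(s\ge2).$$

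*For $g=\|\cdot\|^2/2$, we have $\|A_rx\|=O(r^{-\gamma(E)})$ for all maximal monotone $T$ and all $x\in D(T)$. If $\varphi(r)=o(r^{-\gamma(E)})$ is positive, no admissible $g$ gives $\|A_rx\|=O(\varphi(r))$ for all such $T$ and $x$.*

*Proof.* It is classical that $p(E)=\min\{s,2\}$ and $q(E)=\max\{s,2\}$, and that the usual norm has both power types; see [16, Section 1.e]. By (7) and (8), the function $\|\cdot\|^2/2$ satisfies (19) with these exponents. Apply Theorems 5.1 and 5.2. $\square$

We next consider the proximal point algorithm $x_{n+1}=J_1x_n$. Its residuals are $\rho_n=\|\nabla g(x_n)-\nabla g(x_{n+1})\|$, and they satisfy $|Tx_{n+1}|\le\rho_n$. In the classical case $\rho_2\le\rho_1$. We say that $g$ has *residual exponent* $\beta>0$ if for every $R>0$ there is $C$ such that

$$\rho_2\le C\rho_1^{\beta}$$

for all maximal monotone $T$ and all orbits with $\|x_2\|\le R$ and $\rho_1\le1$.

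**Corollary 6.2.** *Let $E$ be an infinite dimensional reflexive Banach space. An admissible function with residual exponent $\beta$ exists if $0<\beta<1-\gamma(E)$, and does not exist if $\beta>1-\gamma(E)$. One with residual exponent $1$ exists if and only if $E$ is isomorphic to a Hilbert space.*

*Proof.* Since $\rho_2=\|A_1x_2\|$ and $|Tx_2|\le\rho_1$, the existence statements follow from Theorem 5.2 with Lemma 7.1, and from Theorem 4.2.

Suppose that $\beta>1-\gamma(E)$, or that $\beta=1$ and $E$ is not isomorphic to a Hilbert space. Let $g$ be admissible. Theorem 5.1 or Theorem 4.1 gives $f\in\Gamma(E)$, $(x,a)\in\partial f$ and $r_k\to0$ such that the Yosida approximations of $\partial f$ satisfy

$$r_k^{1-\beta}\|A_{r_k}x\|\to\infty.$$

Here $a\ne0$, since otherwise $J_rx=x$ for all $r$. Run the algorithm for $T=r_k\partial f$ from $x_1=\nabla g^*(\nabla g(x)+r_ka)$. Then $x_2=x$, $\rho_1=r_k\|a\|$ and $\rho_2=r_k\|A_{r_k}x\|$. Thus $\rho_1\to0$ and $\rho_2/\rho_1^\beta\to\infty$ as $k\to\infty$. $\square$

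## 7. Appendix

Corollary 5.3 requires a function having two prescribed power types at once. For norms, this is the simultaneous renorming problem, recently treated with martingales by Fang, Hu, Bao and Liu [9]. We claim no novelty for the following version for functions. For completeness we derive it from Pisier's construction [17].

**Lemma 7.1.** *Let $1<p\le2\le q<\infty$. If $E$ has an equivalent $p$-uniformly smooth norm and martingale cotype $q$, then there is an admissible function $g$ satisfying (19).*

*Proof.* The conclusion is unaffected by renorming, so we assume that $\|\cdot\|$ is $p$-uniformly smooth. Choose $c>0$ such that $2c\,\mathbb E\sum_k\|d_k\|^q\le\mathbb E\|M_n\|^q$ for all dyadic martingales. Define

$$g(x)=\inf\Big\{\mathbb E\|x+M_n\|^q-c\,\mathbb E\sum_k\|d_k\|^q\Big\},$$

where the infimum is over all dyadic martingales with $M_0=0$. The expression in braces is at least $\frac12\mathbb E\|x+M_n\|^q$. Jensen's inequality and the choice $M=0$ therefore give

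$$\tfrac12\|x\|^q\le g(x)\le\|x\|^q.$$

Joining nearly optimal martingales for $x+h$ and $x-h$ by the first step $d_1=h$, we get

$$\Delta_g(x;h)\ge2c\|h\|^q.$$

Thus $g$ is midpoint convex and bounded on bounded sets, hence continuous and convex. The two displayed estimates also show that it is strongly coercive and strictly convex.

Let $x,h\in RB_E$, and let $M$ attain the infimum for $x$ to within $\varepsilon\in(0,1)$. Then $\mathbb E\|x+M_n\|^q\le2(R^q+1)$. We use the same martingale at $x\pm h$. By (7) and Hölder's inequality,

$$\Delta_g(x;h)\le2\varepsilon+C\|h\|^p\,\mathbb E(\|x+M_n\|+R)^{q-p}\le2\varepsilon+C_R\|h\|^p.$$

Letting $\varepsilon\downarrow0$ completes the proof of (19). Since $p>1$, this estimate also shows that the continuous convex function $g$ is Fréchet differentiable. Hence $g$ is admissible. $\square$
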